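\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\off}{off}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\Gram}{\mathbb{G}}
\newcommand{\Xp}{\widetilde{X}}
\newcommand{\Xb}{\bar{X}}
\newcommand{\Sh}{\widehat{\mathcal{S}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm{F}}}
\newcommand{\gfdr}{\mathrm{FDR}_{\mathrm{group}}}
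\newcommand{\mgfdr}{\mathrm{mFDR}_{\mathrm{group}}}

\title{Group knockoffs for exact FDR control\\ when the noise covariance is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct group knockoffs for fixed-design regression with Gaussian noise whose covariance is an unknown element of a known $L$-dimensional linear space, as in mixed models and models with moving-average errors. The filter has the same finite-sample guarantee that Dai and Barber proved for white noise, which is the case $L=1$, and it allows the same statistics. We also determine the cost of not knowing the covariance. For every such space and most $n\times p$ designs, the separation between features and knockoffs shrinks by a factor $1-O(Lp/n)$. For every design, if the space is incoherent and $n\gtrsim L^2p$, the filter behaves exactly like the white-noise filter with the noise variance multiplied by $O(L)$. Neither loss can be improved in order. For sampled designs with $p=o(n)$, a variant attains the efficiency of generalized least squares. In multitask regression, the cost does not depend on the number of responses.
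\end{abstract}

\section{Introduction}

When the features in a regression come in groups, we would like to report the groups that affect the response while keeping the proportion of false reports small. The group knockoff filter of Dai and Barber \cite{DB}, which builds on the knockoff filter of Barber and Cand\`es \cite{BC15}, controls this false discovery rate (FDR) in finite samples, for a fixed design and an unknown noise level. Its guarantee requires the covariance of the noise across observations to be known up to a scalar. This fails when individuals are related, when measurements come from batches of unequal precision, or when errors are serially correlated, and the FDR can then be close to one. Plugging in an estimated covariance does not restore the symmetry on which the guarantee rests.

In this work we prove the same guarantee when the covariance is only known to lie in a linear space of dimension $L$. The idea is to build knockoffs that are valid for all covariances in the space at once. Both theorems of \cite{DB} are recovered at $L=1$ (Theorems~\ref{thm:main} and~\ref{thm:multi}). The main difficulty is to do this while keeping the knockoffs well separated from the features. We give one construction that works for every covariance space and typical designs (Theorem~\ref{thm:typical}), and another that works for every design (Theorem~\ref{thm:every}). We then show that the losses of both constructions are of optimal order (Theorem~\ref{thm:lower}), and that exact FDR control is compatible with the asymptotic efficiency of an analyst who knows the covariance (Theorem~\ref{thm:gls}).

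\section{Background}

We first describe the model, the error criteria, and the methods on which we build.

\subsection{Group sparse regression with correlated noise}

We observe
\begin{equation}\label{eq:model}
y=X\beta+z,\qquad z\sim\normal(0,V),\qquad V\in\cV,
\end{equation}
where $X\in\R^{n\times p}$ is fixed and $\Sigma=X^\top X$ is invertible. The features are split into consecutive groups $G_1,\dots,G_m$ of sizes $p_1,\dots,p_m$, and group $i$ is null if $\beta_{G_i}=0$. ``Block-diagonal'' always refers to this partition. The covariance $V\succeq0$ is unknown. The set $\cV$ is a known $L$-dimensional linear space of symmetric matrices containing the identity $I$. (If it contains some other positive definite matrix $V_0$ instead, first multiply $y$ and $X$ by $V_0^{-1/2}$.) Three examples are:
\begin{itemize}
\item \emph{Mixed models:} $\cV$ is spanned by $I$ and $L-1$ known matrices, such as a kinship matrix, and the variance components are unknown.
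\item \emph{Batches:} the observations form $L$ batches of size $n/L$, and $\cV$ consists of the diagonal matrices that are constant on each batch.
\item \emph{Moving averages:} $\cV$ consists of the symmetric Toeplitz matrices vanishing at lags $\ge L$.
\end{itemize}

We write $\norm{\cdot}$ for the operator or Euclidean norm, $\fro{\cdot}$ for the Frobenius norm, and $\tau(K)=\tr(K)/n$, so that $\tau(V)$ is the average noise variance. For a matrix $T$, $\cV T$ denotes the span of the columns of all $KT$ with $K\in\cV$. The letters $c,C$ denote positive constants, which are universal unless a subscript shows otherwise.

\subsection{Error rates at the group level}

For a selected set $\Sh\subseteq\{1,\dots,m\}$, let
\[
\gfdr=\E\left[\frac{\#\{i\in\Sh:\beta_{G_i}=0\}}{|\Sh|\vee1}\right],\qquad
\mgfdr=\E\left[\frac{\#\{i\in\Sh:\beta_{G_i}=0\}}{|\Sh|+q^{-1}}\right],
\]
where $q\in(0,1)$ is the target level.

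\subsection{The group knockoff filter for white noise}\label{sec:white}

For $n\ge2p$ and any block-diagonal $S$ with $0\preceq S\preceq2\Sigma$, Dai and Barber \cite{DB} construct $\Xp$ with
\begin{equation}\label{eq:DB}
\Xp^\top\Xp=\Sigma,\qquad \Xp^\top X=\Sigma-S.
\end{equation}
We call $S$ the \emph{gap}. It measures how well a feature can be told from its knockoff: under white noise, $(X-\Xp)^\top y\sim\normal(S\beta,2\sigma^2S)$.

Next they compute a statistic $W=w(F,y)\in\R^m$ from $F=[X\ \Xp]$, which must have two properties. \emph{Sufficiency} means that $w$ is a function of $F^\top F$ and $F^\top y$. \emph{Group-antisymmetry} means that exchanging the columns of group $i$ with their knockoffs negates $W_i$ and leaves the other entries unchanged. The selected set is $\Sh=\{i:W_i\ge\widehat t\,\}$, where
\begin{equation}\label{eq:filter}
\widehat t=\min\left\{t\in\{|W_1|,\dots,|W_m|\}\setminus\{0\}:\ \frac{a+\#\{i:W_i\le-t\}}{\#\{i:W_i\ge t\}\vee1}\le q\right\}
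\end{equation}
and $\min\emptyset=\infty$. The offset is $a=0$ for the group knockoff and $a=1$ for the group knockoff+. Theorem~1 of \cite{DB} states that, if $V=\sigma^2I$, then
\begin{equation}\label{eq:guarantee}
\mgfdr\le q\ \text{ for }a=0,\qquad\qquad \gfdr\le q\ \text{ for }a=1.
\end{equation}

The assumption on $V$ matters. Take two batches with variances $\sigma_1^2>\sigma_2^2$, groups of size one, and $\beta=0$. Let the columns of $X$ be distinct coordinate vectors from the first batch, and those of $\Xp$ from the second. Then \eqref{eq:DB} holds with $S=I$. As $p\to\infty$, with probability tending to one the $\lceil1/q\rceil$ largest absolute entries of $F^\top y$ all belong to original features. With the lasso entry-time statistic of \cite{DB}, the FDR therefore tends to one.

\subsection{Related work}

Fixed-design knockoffs have since been extended to prototypes of groups \cite{CHH}, several resolutions at once \cite{KS}, and directional errors \cite{BC19,FTMK}. Their power has been uniformly improved by conditional calibration \cite{LFL}. These results retain the white-noise model. When the sign symmetry of $W$ fails, the bounds of \cite{BCS,Zhang} control the FDR up to an inflation factor that depends on the conditional odds of the signs, and \cite{Zhang} shows that dependence can make the failure severe. Model-X knockoffs \cite{CFJL,HJ} allow arbitrary noise, but need a model for the distribution of $X$. We know of no earlier fixed-design construction with exact sign symmetry in the model \eqref{eq:model}, beyond the multitask case of \cite{DB}. Random designs appear below only in statements about power, never as a condition for validity.

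Several of our tools have earlier sources. Analyzing knockoffs through the sum and difference of $X$ and $\Xp$ follows \cite{BC19,LF}. Adding residual contrasts to a statistic so that its covariance becomes scalar goes back to Scheff\'e's solution of the Behrens--Fisher problem \cite{Scheffe}, and was used for exact tests of variance components in \cite{KL,Ofv}. Lei and Bickel \cite{LB} impose linear constraints on contrasts to obtain an exact symmetry under exchangeable errors. Finally, subspaces on which a family of matrices compresses to scalars are studied in quantum error correction, and the greedy orthogonalization in our first construction follows Knill, Laflamme and Viola \cite{KLV}. Our problem has the additional requirement that the subspace retain the information in a given design.

\section{The group knockoff filter for an unknown covariance}

We change the construction of the knockoffs, and keep the statistics and the threshold as they are.

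\subsection{Knockoff construction}

We ask for \eqref{eq:DB} in every bilinear form from $\cV$. To make this possible, we allow some linear combinations of the observations to be discarded.

\begin{definition}\label{def:pair}
Let $\Pi$ be an orthogonal projection of $\R^n$, let $\Xb=\Pi X$, and let $\Xp\in\R^{n\times p}$ satisfy $\Pi\Xp=\Xp$. We call $(\Xb,\Xp)$ a \emph{$\cV$-knockoff pair} if for every $K\in\cV$ there is a symmetric block-diagonal matrix $S_K$ with
\begin{equation}\label{eq:pair}
\Xp^\top K\Xp=\Xb^\top K\Xb,\qquad \Xp^\top K\Xb=\Xb^\top K\Xb-S_K.
\end{equation}
The gap of the pair is $S=S_I$.
\end{definition}

For $L=1$ and $\Pi=I$ this is \eqref{eq:DB}. With $D=\Xb-\Xp$, the definition gives
\begin{equation}\label{eq:sumdiff}
D^\top KD=2S_K,\qquad D^\top K(\Xb+\Xp)=0,\qquad D^\top X=D^\top\Xb=S.
\end{equation}
The pair $(X,X)$ always qualifies, but its gap is zero. We give two constructions that aim at a block-diagonal target gap $S^*$, where $0\preceq S^*\preceq2\Sigma$. Neither uses $y$.

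\paragraph{Sequential construction.}
Assume $n\ge(L+1)p$. Let $A_i^*\in\R^{p\times p_i}$ consist of the columns of $(S^*/2)^{1/2}$ indexed by $G_i$. Start from $M_1=\R^n$, and write $P_i$ for the projection onto $M_i$. For $i=1,\dots,m$:
\begin{enumerate}
\item Let $J_i=X^\top P_iX$. Set $A_i=c_iA_i^*$, with the largest $c_i\in[0,1]$ for which $A_iA_i^\top\preceq J_i$.
\item Draw a uniformly random orthonormal frame $U_i\in\R^{n\times p_i}$ in $M_i\cap\spn(X)^\perp$, and set
\[
T_i=P_iXJ_i^+A_i+U_i\,(I-A_i^\top J_i^+A_i)^{1/2},
\]
where $J_i^+$ is the pseudoinverse.
\item Set $M_{i+1}=M_i\cap(\cV T_i)^\perp$.
\end{enumerate}
With $T=[T_1\cdots T_m]$, $A=[A_1\cdots A_m]$ and $P=P_{m+1}$, return
\[
\Pi=P+TT^\top,\qquad \Xb=PX+TA^\top,\qquad \Xp=PX-TA^\top.
\]

We check that this is a $\cV$-knockoff pair. Step~3 removes at most $Lp_i$ dimensions, so the space in step~2 has dimension at least $n-L(p-p_i)-p\ge p_i$. The condition in step~1 implies $J_iJ_i^+A_i=A_i$ and $A_i^\top J_i^+A_i\preceq I$. Hence $T_i$ is well defined, its columns lie in $M_i$, and
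\[
T_i^\top T_i=I,\qquad X^\top T_i=A_i.
\]
By step~3, $T_j^\top KT_i=0$ for $j\ne i$ and $PKT=0$, for all $K\in\cV$. Taking $K=I$ shows that $\Pi$ is a projection with $\Pi X=\Xb$ and $\Pi\Xp=\Xp$. For general $K$ we obtain \eqref{eq:pair} with $S_K=2A(T^\top KT)A^\top$, a product of block-diagonal matrices. The $i$th block of the gap is $c_i^2$ times that of $S^*$.

If $L=1$, then $\Pi=I$ and $J_i=\Sigma-\sum_{h<i}A_hA_h^\top$, so every $c_i$ equals $1$. We thus recover \eqref{eq:DB} with $S=S^*$, under the same condition $n\ge2p$.

\paragraph{Whitening construction.}
Find $T\in\R^{n\times2p}$ and $\gamma\in(0,1]$ such that
\begin{equation}\label{eq:whiten}
T^\top KT=\tau(K)\,I_{2p}\ \text{ for all }K\in\cV,\qquad X^\top TT^\top X=\gamma\Sigma.
\end{equation}
Lemma~\ref{lem:whiten} below shows how to do this. Let $X'=T^\top X$, and let $\Xp'$ be an ordinary group knockoff matrix for $X'$ with gap $\gamma S^*$. Return $\Pi=TT^\top$, $\Xb=TX'$ and $\Xp=T\Xp'$. By \eqref{eq:whiten}, this is a $\cV$-knockoff pair with $S_K=\tau(K)\gamma S^*$.

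\subsection{Filter step}

Given a $\cV$-knockoff pair, set $F=[\Xb\ \Xp]$ and compute $W=w(F,y)$. For example, $W$ may compare the entry times of each group and its knockoff in the group lasso of $y$ on $F$. Then apply the threshold \eqref{eq:filter}. The covariance is never estimated.

\subsection{Theoretical results}

\begin{theorem}\label{thm:main}
In the model \eqref{eq:model}, let $(\Xb,\Xp)$ be any $\cV$-knockoff pair constructed independently of $z$. Let $w$ satisfy sufficiency and group-antisymmetry. Then for every $\beta$ and every covariance $V\in\cV$, the group knockoff has $\mgfdr\le q$ and the group knockoff+ has $\gfdr\le q$.
\end{theorem}

Barber and Cand\`es \cite{BC15} showed that the threshold \eqref{eq:filter} satisfies \eqref{eq:guarantee} for any random vector $W$ whose law is unchanged by negating any subset of its null entries; see also \cite[Theorem~3.4]{CFJL}. Theorem~\ref{thm:main} therefore follows from the next lemma.

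\begin{lemma}\label{lem:signs}
Under the assumptions of Theorem~\ref{thm:main}, negating any subset of the null entries of $W$ does not change its law.
\end{lemma}

\begin{proof}
Condition on the pair, and let $u=(\Xb+\Xp)^\top y$ and $d=D^\top y$. By \eqref{eq:sumdiff} with $K=V$, the jointly Gaussian vectors $u,d_{G_1},\dots,d_{G_m}$ are independent. Moreover $\E d=S\beta$, so $d_{G_i}$ is centered when group $i$ is null. Negating such a block therefore preserves the law of $(u,d)$.

Exchanging group $i$ with its knockoff fixes $\Xb+\Xp$ and negates the columns $G_i$ of $D$. This negates $d_{G_i}$ and, by \eqref{eq:sumdiff} with $K=I$, preserves $F^\top F$. By sufficiency, $W$ is a function of $F^\top F$ and $(u,d)$. By group-antisymmetry, negating $d_{G_i}$ negates $W_i$ and nothing else.
\end{proof}

We now turn to the size of the gap. We use four standard facts.
\begin{itemize}
\item[(F1)] There is a set of at most $9^k$ unit vectors in $\R^k$ such that $\norm{A}\le2\max_v|v^\top Av|$ for every symmetric $A$, the maximum being over this set \cite[Lemmas~5.2 and~5.4]{Ver}.
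\item[(F2)] Let $\xi$ be the squared length of the projection of a uniform unit vector in $\R^k$ onto a fixed $\nu$-dimensional subspace. Then $\E e^{k\xi/4}\le2^{\nu/2}$. Indeed, writing the vector as $g/\norm g$ with $g$ standard Gaussian exhibits $k\xi$ as a conditional expectation of a $\chi^2_\nu$ variable, and Jensen's inequality applies.
\item[(F3)] Let $g$ have independent, centered, unit-variance entries with sub-Gaussian norm at most $\psi$. For symmetric $A$ and $t>0$, we have $|g^\top Ag-\tr A|\le C_\psi(\fro A\sqrt t+\norm At)$ with probability at least $1-2e^{-t}$. This is the Hanson--Wright inequality \cite{RV}.
\item[(F4)] Let $Z\in\R^{n\times k}$ have independent, centered rows with identity covariance, whose projections on unit vectors have sub-Gaussian norm at most $\psi$. If $A$ is symmetric, $\tau(A^2)\le1$ and $\norm A^2\le n/k$, then $\E\norm{Z^\top AZ/n-\tau(A)I}^2\le C_\psi k/n$.
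\end{itemize}
To obtain (F4), apply (F3) to $Zv$ for each $v$ in (F1). This bounds the norm by $C_\psi(\sqrt{(k+t)/n}+\norm A(k+t)/n)$ with probability at least $1-2e^{-t}$, and we integrate the tail.

Our first result on power places no condition on $\cV$ other than its dimension.

\begin{theorem}\label{thm:typical}
Fix any $\cV$, any partition, any $\Sigma\succ0$, and $\epsilon$ with $40Lp/n\le\epsilon<1$. Fix a block-diagonal target with $0\preceq S^*\preceq2(1-\epsilon)\Sigma$. Let $X$ be uniformly distributed among the $n\times p$ matrices with Gram matrix $\Sigma$. With probability at least $1-e^{-n\epsilon/40}$, the sequential construction returns a pair with
\[
S=S^*\qquad\text{and}\qquad \Xb^\top\Xb\succeq(1-\epsilon)\Sigma.
\]
In addition, $\E[T_i^\top VT_i]\preceq\tau(V)(1-Lp/n)^{-1}I$ for every $i$.
\end{theorem}

Thus every gap available under white noise remains available, up to a factor $1-40Lp/n$. The last statement bounds the noise in $T_i^\top y$, the contrasts that separate group $i$ from its knockoff. By conditioning on $X^\top X$, the theorem covers designs with i.i.d.\ centered Gaussian rows.

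\begin{proof}
Let $M_i'$ be the orthogonal complement of $\spn(T_i)$ in $M_i$, and let $N_i$ be the orthogonal complement of $M_{i+1}$ in $M_i'$. So $N_i$ is the space discarded at step $i$, and $\dim N_i\le(L-1)p_i$. Let $\Lambda_i=X^\top P_{N_i}X$ and $\Lambda=\sum_i\Lambda_i$. Then
\[
\Xb^\top\Xb=\Sigma-\Lambda,\qquad J_i=\Sigma-\sum_{h<i}(A_hA_h^\top+\Lambda_h).
\]
Suppose that $\Lambda\preceq\epsilon\Sigma$. Since $\sum_hA_h^*A_h^{*\top}=S^*/2\preceq(1-\epsilon)\Sigma$, we get $J_i\succeq A_i^*A_i^{*\top}$, and so $c_i=1$ for all $i$. It remains to bound the probability that $\Lambda\not\preceq\epsilon\Sigma$. We may assume $L\ge2$, as otherwise $\Lambda=0$.

Although $N_i$ depends on all of $X$, it behaves like a subspace chosen in advance. For a subspace $M$, let $O(M)$ be the group of orthogonal maps that fix $M^\perp$ pointwise. Let $\cF_i$ be generated by $T_1,\dots,T_{i-1}$ and $(I-P_i)X$, and let $\cF_i'$ be generated by $\cF_i$ and $T_i$. Then $\cF_i\subseteq\cF_i'\subseteq\cF_{i+1}$. We claim that the law of $X$ given $\cF_i$ is $O(M_i)$-invariant, and that its law given $\cF_i'$ is $O(M_i')$-invariant.

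The first assertion holds for $i=1$. Assume it for $i$. Replacing $X$ by $OX$, with $O\in O(M_i)$, leaves $J_i$ and $A_i$ unchanged and replaces the law of $T_i$ by that of $OT_i$. Hence, given $\cF_i$, the pairs $(X,T_i)$ and $(OX,OT_i)$ have the same law. It follows that $T_i$ is a uniform frame in $M_i$, and that the law of $X$ given $\cF_i'$ is invariant under the stabilizer of $T_i$, which is $O(M_i')$. The space $M_{i+1}$ is $\cF_i'$-measurable, and the subgroup $O(M_{i+1})$ fixes $(I-P_{i+1})X$. Invariance under this subgroup therefore survives conditioning on $\cF_{i+1}$, which proves the claim.

Fix $v$ with $v^\top\Sigma v=1$. Given $\cF_i'$, the space $N_i$ is fixed, and the projection of $Xv$ onto $M_i'$ is spherically symmetric with length at most $1$. Since $\dim M_i'\ge n-Lp\ge n/2$, (F2) gives
\[
\E\big[\exp(n\,v^\top\Lambda_iv/8)\mid\cF_i'\big]\le2^{Lp_i/2}.
\]
As $\Lambda_i$ is $\cF_{i+1}$-measurable, iterating yields $\E\exp(n\,v^\top\Lambda v/8)\le2^{Lp/2}$. Apply (F1) to $\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$ and use Markov's inequality:
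\[
\PP(\Lambda\not\preceq\epsilon\Sigma)\le9^p\,2^{Lp/2}e^{-n\epsilon/16}\le e^{1.5Lp-n\epsilon/16}\le e^{-n\epsilon/40}.
\]
Finally, $T_i$ is a uniform frame in $M_i$, so $\E[T_i^\top VT_i\mid\cF_i]=(\tr(P_iV)/\dim M_i)\,I\preceq(\tr(V)/(n-Lp))\,I$.
\end{proof}

Our second result holds for every design. Let $K_1,\dots,K_L$ be a basis of $\cV$ that is orthonormal for the inner product $\tau(KK')$. Let $Q=X\Sigma^{-1/2}$, and define
\begin{equation}\label{eq:params}
\vartheta=\Big\lVert\sum_lK_l^2\Big\rVert,\qquad
\delta=\Big\lVert\sum_l\big(Q^\top K_lQ-\tau(K_l)I\big)^2\Big\rVert^{1/2},\qquad
\gamma=\frac1{1+16\sqrt\vartheta\,\delta}.
\end{equation}
These quantities do not depend on the basis, and can be computed before $y$ is seen. Taking traces shows that $\vartheta\ge L$, and we think of $\cV$ as incoherent when $\vartheta=O(L)$. For batches, $\vartheta=L$. For moving averages with $L\le n/2$, the normalized lag matrices have norm at most $2$, so $\vartheta\le4L$. For $\cV=\spn\{I,K\}$ with $\tr K=0$, we have $\vartheta=1+\norm K^2/\tau(K^2)$.

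We call $X$ a \emph{sampled design} if $X=Z\Omega^{1/2}$, where $\Omega\succ0$ is arbitrary and $Z$ is as in (F4). The distribution of its rows need not be known.

\begin{theorem}\label{thm:every}
There is a universal constant $C_0$ for which the following holds whenever $n\ge C_0\vartheta Lp$. For every design $X$ and every target $S^*$, the whitening construction can be carried out with $\gamma$ as in \eqref{eq:params}, and $\gamma\ge1/(17\vartheta)$. For all $\beta$ and all covariances $V\in\cV$, the matrix $F=[\Xb\ \Xp]$ satisfies
\begin{equation}\label{eq:law}
\frac{F^\top F}{\gamma}=\Gram:=\begin{pmatrix}\Sigma&\Sigma-S^*\\ \Sigma-S^*&\Sigma\end{pmatrix},\qquad
\frac{F^\top y}{\gamma}\sim\normal\left(\Gram\binom{\beta}{0},\ \frac{\tau(V)}{\gamma}\,\Gram\right).
\end{equation}
For a sampled design, $\E[1-\gamma]\le C_\psi\sqrt{\vartheta Lp/n}$, where we set $\gamma=0$ if $X$ is rank deficient.
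\end{theorem}

By \eqref{eq:law} and sufficiency, $w(F/\sqrt\gamma,\,y/\sqrt\gamma)$ has exactly the law of the Dai--Barber statistic for the same $X$, $\beta$ and $S^*$, under white noise of variance $\tau(V)/\gamma$. In particular, the two filters have the same power.

The proof rests on the following lemma. We state it for a space that need not contain $I$, since Section~\ref{sec:gls} uses this generality.

\begin{lemma}\label{lem:whiten}
Let $\cU$ be an $L$-dimensional space of symmetric $n\times n$ matrices. Let $Q\in\R^{n\times p}$ have orthonormal columns, and define $\vartheta,\delta,\gamma$ from $\cU$ and $Q$ by \eqref{eq:params}. If $n\ge C_0\vartheta Lp$, then for every $X^\circ\in\R^{n\times p}$ there is $T\in\R^{n\times2p}$ with
\[
T^\top KT=\tau(K)I_{2p}\ \text{ for all }K\in\cU,\qquad T^\top X^\circ=\sqrt\gamma\binom{Q^\top X^\circ}{0}.
\]
\end{lemma}

\begin{proof}
Let $k=2p$ and $\eta=\vartheta Lk/n\le2/C_0$. Write $\col(B_l)$ for the vertical stack of $B_1,\dots,B_L$, so that $\norm{\col(B_l)}^2=\norm{\sum_lB_l^\top B_l}$. For scalars $\alpha_l$ and matrices $E,E'$ we have
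\begin{equation}\label{eq:theta}
\Big\lVert\sum_l\alpha_lK_l\Big\rVert^2\le\vartheta\sum_l\alpha_l^2,\qquad
\norm{\col(E^\top K_lE')}\le\sqrt\vartheta\,\norm E\,\norm{E'}.
\end{equation}
The first bound follows from Cauchy--Schwarz, and the second from $\sum_lK_lEE^\top K_l\preceq\vartheta\norm E^2I$.

Let $P$ be the projection onto $M=(\cU Q+\spn X^\circ)^\perp$, whose codimension is at most $(L+1)p\le Lk$. We will find contrasts in $M$ whose covariance cancels the non-scalar part of $Q^\top KQ$, for all $K\in\cU$ at once.

\emph{Step 1: an approximate solution.} Let $Z\in\R^{n\times k}$ have i.i.d.\ standard normal entries, and set
\[
U=PZ/\sqrt n,\qquad H=[PK_1U\ \cdots\ PK_LU],\qquad \Xi_l=U^\top K_lU-\tau(K_l)I.
\]
We show that if $C_0$ is large enough, then with probability at least $1/2$,
\begin{equation}\label{eq:good}
H^\top H\succeq I/4\qquad\text{and}\qquad \norm{\col(\Xi_l)}\le\frac1{16\sqrt\vartheta}.
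\end{equation}

For a unit vector $v=(v_{lj})\in\R^{Lk}$, put $K^{(j)}=\sum_lv_{lj}K_l$. Then $Hv$ is a centered Gaussian vector with covariance $\Gamma=n^{-1}\sum_j(PK^{(j)}P)^2$. We have $\sum_j\fro{K^{(j)}}^2=n$ and, by \eqref{eq:theta}, $\sum_j\norm{K^{(j)}}^2\le\vartheta$. Every symmetric $K$ satisfies
\[
\fro K^2\ge\fro{PKP}^2\ge\fro K^2-2\fro{(I-P)K}^2\ge\fro K^2-2Lk\norm K^2.
\]
Hence $1-2\eta\le\tr\Gamma\le1$, $\norm\Gamma\le\vartheta/n$, and $\fro\Gamma^2\le\vartheta/n$. By (F3) with $t=5Lk$ and (F1), we get $\norm{H^\top H-I}\le C\sqrt\eta$ except with probability $2\cdot9^{Lk}e^{-5Lk}<1/4$.

Next, write
\[
\Xi_l=\big[Z^\top PK_lPZ/n-\tau(PK_lP)I\big]-\tau\big((I-P)K_l\big)I.
\]
By (F4), the squared norms of the bracketed terms have expected sum at most $CLk/n=C\eta/\vartheta$. For the remaining terms, \eqref{eq:theta} gives
\[
\Big(\sum_l\tau\big((I-P)K_l\big)^2\Big)^{1/2}=\max_{\norm\alpha=1}\tau\Big((I-P)\sum_l\alpha_lK_l\Big)\le\frac{Lk\sqrt\vartheta}n=\frac\eta{\sqrt\vartheta}.
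\]
By Markov's inequality, $\norm{\col(\Xi_l)}\le C\sqrt{\eta/\vartheta}$ with probability at least $3/4$. This proves \eqref{eq:good} for large $C_0$. Fix a $U$ that satisfies it.

\emph{Step 2: an exact solution.} Let $B_1,\dots,B_L$ be symmetric $k\times k$ matrices with $\norm{\col(B_l)}\le1/(16\sqrt\vartheta)$. We find $R\in\R^{n\times k}$, with columns in $M$, such that
\begin{equation}\label{eq:R}
R^\top K_lR=\tau(K_l)I+B_l,\qquad l=1,\dots,L.
\end{equation}
On the set of $n\times k$ matrices $E$ with columns in $M$ and $\norm E\le1/(4\sqrt\vartheta)$, define
\[
\Phi(E)=\tfrac12H(H^\top H)^{-1}\col\big(B_l-\Xi_l-E^\top K_lE\big).
\]
The columns of $\Phi(E)$ lie in $M$, and $\norm{\frac12H(H^\top H)^{-1}}\le1$. So \eqref{eq:theta} and \eqref{eq:good} give
\[
\norm{\Phi(E)}\le\frac3{16\sqrt\vartheta},\qquad
\norm{\Phi(E)-\Phi(E')}\le\sqrt\vartheta\,(\norm E+\norm{E'})\norm{E-E'}\le\tfrac12\norm{E-E'}.
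\]
Thus $\Phi$ is a contraction of this closed set and has a fixed point $E$. Multiplying $E=\Phi(E)$ by $H^\top$ gives
\[
U^\top K_lE=\tfrac12\big(B_l-\Xi_l-E^\top K_lE\big).
\]
The right side is symmetric, so it also equals $E^\top K_lU$. Expanding the product shows that $R=U+E$ satisfies \eqref{eq:R}.

\emph{Step 3: cancellation.} Let $\Delta_l=Q^\top K_lQ-\tau(K_l)I$. Apply Step~2 with
\[
B_l=-\frac{1}{16\sqrt\vartheta\,\delta}\diag(\Delta_l,0_{p\times p}),
\]
or with $B_l=0$ if $\delta=0$. Split $R=[R'\ R'']$ into two blocks of $p$ columns, and set
\[
T=\big[\sqrt\gamma\,Q+\sqrt{1-\gamma}\,R'\quad R''\big].
\]
Since $Q^\top K_lR=0$ and $1-\gamma=16\sqrt\vartheta\,\delta\gamma$, the upper left block of $T^\top K_lT$ is
\[
\gamma\big(\tau(K_l)I+\Delta_l\big)+(1-\gamma)\tau(K_l)I-\gamma\Delta_l=\tau(K_l)I.
\]
By \eqref{eq:R}, the off-diagonal blocks vanish and the lower right block is $\tau(K_l)I$. The formula for $T^\top X^\circ$ follows from $R^\top X^\circ=0$.
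\end{proof}

This proof is also an algorithm. We redraw $Z$ until \eqref{eq:good} holds and then iterate $\Phi$, which at least halves the error at each step.

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Lemma~\ref{lem:whiten} with $\cU=\cV$ and $X^\circ=X$ gives \eqref{eq:whiten}, because $Q^\top X=\Sigma^{1/2}$. Hence
\begin{equation}\label{eq:reduced}
T^\top y\sim\normal\big(X'\beta,\ \tau(V)I_{2p}\big).
\end{equation}
Since $F=T[X'\ \Xp']$, $T^\top T=I$, and $[X'\ \Xp']$ has Gram matrix $\gamma\Gram$, we obtain \eqref{eq:law}.

Choose the basis with $K_1=I$. The first term in $\delta$ then vanishes, and $\tau(K_l)=0$ for $l\ge2$. From $(Q^\top K_lQ)^2\preceq Q^\top K_l^2Q$ we get $\delta^2\le\vartheta$, and so $\gamma\ge1/(1+16\vartheta)\ge1/(17\vartheta)$.

For a sampled design, (F4) with $A=I$ shows that $Z^\top Z/n\succeq I/2$ except with probability $C_\psi p/n$. On this event $Q=Z(Z^\top Z)^{-1/2}O$ for an orthogonal matrix $O$, so $\delta^2\le4\sum_{l\ge2}\norm{Z^\top K_lZ/n}^2$. By (F4), this sum has expectation at most $C_\psi Lp/n$. The last claim now follows from $1-\gamma\le\min\{1,16\sqrt\vartheta\,\delta\}$.
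\end{proof}

Because \eqref{eq:reduced} is exactly a white-noise model, the refinements in \cite{BC19,KS,LFL} can be applied to it with their guarantees intact. The whitening construction also tolerates covariances that are only close to $\cV$.

\begin{corollary}
Use the whitening construction, and let $V\succeq0$ be arbitrary. For any $V'\in\cV$ with $\tau(V')>0$, the bounds \eqref{eq:guarantee} hold with $3\sqrt p\,\norm{V-V'}/\tau(V')$ added to their right-hand sides.
\end{corollary}

\begin{proof}
The selected set is a function of $T^\top y$. Its covariance is $\tau(V')(I+\Delta)$, where $\fro\Delta\le\sqrt{2p}\,\norm{V-V'}/\tau(V')$. If $\fro\Delta\le1/2$, the Kullback--Leibler divergence of its law from the law with $\Delta=0$ is at most $\fro\Delta^2/2$. Pinsker's inequality then bounds the total variation distance by $2\fro\Delta$, and this bound is trivial if $\fro\Delta>1/2$. Both error rates are expectations of variables in $[0,1]$.
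\end{proof}

For example, suppose the errors are stationary with autocorrelation at most $\rho^h$ in absolute value at lag $h$, where $\rho<1$. With the moving-average space, the added term is at most $6\sqrt p\,\rho^L/(1-\rho)$. This can be made smaller than any given power of $1/n$ by taking $L$ of order $\log n$, which requires $n\gtrsim p\log^2n$.

\section{Knockoffs for multitask learning with correlated samples}

Now let $Y=XB+\mathcal E\in\R^{n\times r}$ contain $r$ responses, and call group $i$ null if the rows $G_i$ of $B$ vanish. Theorem~2 of \cite{DB} allows an unknown covariance across responses, but requires the rows of $\mathcal E$ to be i.i.d. We allow unknown dependence in both directions:
\begin{equation}\label{eq:multi}
\operatorname{vec}(\mathcal E)\sim\normal\Big(0,\ \sum_{l=1}^L\Psi_l\otimes K_l\Big).
\end{equation}
Here the $\Psi_l$ are unknown symmetric $r\times r$ matrices for which the sum is positive semidefinite. The multi-trait mixed model used in genetics \cite{ZS} has this form with $L=2$.

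The covariances in \eqref{eq:multi} span a space of dimension $Lr(r+1)/2$. Nevertheless, knockoffs built for a single response suffice.

\begin{theorem}\label{thm:multi}
Let $(\Xb,\Xp)$ be a $\cV$-knockoff pair for $X$, constructed independently of $\mathcal E$. Apply the filter to $\operatorname{vec}(Y)$ and $[I_r\otimes\Xb\ \ I_r\otimes\Xp]$, with the rows $G_i$ of $B$ forming the $i$th group of coefficients. Then \eqref{eq:guarantee} holds for every sufficient, group-antisymmetric statistic, every $r$, every $B$, and every covariance of the form \eqref{eq:multi}.
\end{theorem}

\begin{proof}
The vectorized model has design $I_r\otimes X$. Its covariance lies in the span $\cV_r$ of the matrices $\Psi\otimes K$, with $\Psi$ symmetric and $K\in\cV$. For such a matrix, \eqref{eq:pair} gives
\[
\Psi\otimes\Xp^\top K\Xp=\Psi\otimes\Xb^\top K\Xb,\qquad
\Psi\otimes\Xp^\top K\Xb=\Psi\otimes\Xb^\top K\Xb-\Psi\otimes S_K.
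\]
The matrix $\Psi\otimes S_K$ is symmetric. Its entry for the coefficients $B_{js}$ and $B_{kt}$ is $\Psi_{st}(S_K)_{jk}$, which vanishes when $j$ and $k$ lie in different groups. By linearity, $(I_r\otimes\Xb,\,I_r\otimes\Xp)$ is a $\cV_r$-knockoff pair with projection $I_r\otimes\Pi$, and Theorem~\ref{thm:main} applies.
\end{proof}

In particular, the sample sizes and gaps in Theorems~\ref{thm:typical} and~\ref{thm:every} do not change with $r$, even when $r>n$.

\section{Optimality}

We compare our constructions first with all other knockoff pairs, and then with an analyst who knows $V$.

\subsection{Limits on the gap}

When $\Sigma=I$ and $n\ge2p$, white noise permits the gap $S=2I$. So $\tr(S)/(2p)$ measures the fraction of the gap that a construction retains.

\begin{theorem}\label{thm:lower}
Let $\cV$ be the batch space with $L\ge2$, let all groups have size one, and let $2\le p\le n$.
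\begin{enumerate}
\item[(a)] If $X$ is uniform among the matrices with $X^\top X=I$, then every construction of a $\cV$-knockoff pair satisfies
\[
\E\left[\frac{\tr S}{2p}\right]\le\min\left\{1-c\,\frac{Lp}{n+Lp},\ \ C\Big(\frac n{Lp}+\frac{\log p}p\Big)\right\}.
\]
\item[(b)] If $p$ is a power of two and $L$ divides $p$, there is a design with $X^\top X=I$ for which every $\cV$-knockoff pair has $\tr(S)/(2p)\le1/L$.
\end{enumerate}
\end{theorem}

Part (a) shows that the loss of order $Lp/n$ in Theorem~\ref{thm:typical} is unavoidable, and that the average gap vanishes if $p\to\infty$ with $n=o(Lp)$. Since $\vartheta=L$ for batches, part (b) shows that the bound $\gamma\ge1/(17\vartheta)$ in Theorem~\ref{thm:every} is sharp up to the factor $17$, however large $n$ is.

\begin{proof}
Let $b=n/L$, and let a superscript $(l)$ denote restriction to the rows in batch $l$. For $A\in\R^{b\times p}$, let $f(A)$ be the maximum of $\sum_j(A_j^\top u_j)^2$ over mutually orthogonal vectors $u_1,\dots,u_p$, each of length $0$ or $1$.

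By \eqref{eq:sumdiff}, $\norm{D_j}^2=2S_{jj}$ and $X_j^\top D_j=S_{jj}$. Taking $K$ to be the indicator of batch $l$ in \eqref{eq:sumdiff} shows that $D_1^{(l)},\dots,D_p^{(l)}$ are mutually orthogonal. Let $u_{jl}$ be the normalization of $D_j^{(l)}$, or zero if this vector vanishes. When $S_{jj}>0$, Cauchy--Schwarz gives
\[
\frac{S_{jj}}2=\frac{(X_j^\top D_j)^2}{\norm{D_j}^2}\le\sum_l\big(X_j^{(l)\top}u_{jl}\big)^2.
\]
Summing over $j$, we obtain
\begin{equation}\label{eq:trace}
\tr(S)/2\le\sum_lf(X^{(l)}).
\end{equation}

We bound $f$ in two ways. Let $P_A$ project onto the range of $A$. Since $(A_j^\top u_j)^2\le\norm{A_j}^2\norm{P_Au_j}^2$ and $\sum_j\norm{P_Au_j}^2\le\rank A$,
\begin{equation}\label{eq:f1}
f(A)\le\rank(A)\max_j\norm{A_j}^2.
\end{equation}
Next, take maximizing vectors $u_j$, let $A'$ have columns $(A_j^\top u_j)u_j$, and put $E=A-A'$. Then $\fro E^2=\fro A^2-f(A)$, the matrix $A'^\top A'$ is diagonal, and $\norm{A'}\le\norm A$. Write $\off(\cdot)$ for the off-diagonal part of a matrix. From $A^\top A-A'^\top A'=A^\top E+E^\top A'$ we get
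\begin{equation}\label{eq:f2}
\fro{\off(A^\top A)}\le2\norm A\,\big(\fro A^2-f(A)\big)^{1/2}.
\end{equation}

For (b), take a $p\times p$ Hadamard matrix divided by $\sqrt p$. Place $p/L$ of its rows in each batch, and let the other rows of $X$ be zero. Each $X^{(l)}$ has rank $p/L$ and squared column norms $1/L$. So \eqref{eq:trace} and \eqref{eq:f1} give $\tr(S)/2\le p/L$.

For (a), let $A=X^{(l)}$. By (F2), $\E\exp(n\norm{Av}^2/4)\le2^{b/2}$ for each unit vector $v$. Apply Jensen's inequality to the maximum over the coordinate vectors, and to the maximum over the set in (F1). This gives
\[
\E\max_j\norm{A_j}^2\le C(b+\log p)/n,\qquad \E\norm A^2\le C(b+p)/n.
\]
As $\rank A\le b$, the second bound in (a) follows from \eqref{eq:trace} and \eqref{eq:f1}.

For the first bound, fix $j\ne k$ and let $\xi=\norm{A_j}^2$. Given $X_j$, the column $X_k$ is a uniform unit vector in $X_j^\perp$. The inner product $A_j^\top A_k$ equals $X_k^\top KX_j$, where $K$ is the batch indicator, and the component of $KX_j$ in $X_j^\perp$ has length $\sqrt{\xi(1-\xi)}$. Hence $\E|A_j^\top A_k|\ge c\,n^{-1/2}\,\E\sqrt{\xi(1-\xi)}$. Representing $X_j$ as a normalized Gaussian vector, and using $b\le n/2$, we find
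\[
\E\sqrt{\xi(1-\xi)}=\frac{\E\chi_b\;\E\chi_{n-b}}n\ge c\sqrt{b/n}.
\]
By convexity of the norm, $(\E\fro{\off(A^\top A)})^2\ge\sum_{j\ne k}(\E|A_j^\top A_k|)^2\ge c\,p^2b/n^2$. Now \eqref{eq:f2} and Cauchy--Schwarz give
\[
\E\big[\fro A^2-f(A)\big]\ge\frac{(\E\fro{\off(A^\top A)})^2}{4\,\E\norm A^2}\ge\frac{c\,p^2b}{n(b+p)}.
\]
Sum over the $L=n/b$ batches and use $\sum_l\fro{X^{(l)}}^2=p$. By \eqref{eq:trace}, $\E\tr(S)/(2p)\le1-cp/(b+p)$, which is the first bound.
\end{proof}

\subsection{Attaining the efficiency of generalized least squares}\label{sec:gls}

The information matrix for $\beta$ in \eqref{eq:reduced} is $\gamma\Sigma/\tau(V)$, whereas the full data with $V$ known carry information $X^\top V^{-1}X$. For sampled designs we can close this difference without weakening the FDR guarantee. We prepare several whitenings, and choose among them using contrasts that are independent of all of them.

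\begin{theorem}\label{thm:gls}
Fix $\kappa\ge1$ and $\epsilon\in(0,1)$, and let $n\ge C_0\kappa^4\vartheta L^2p$. One can construct a projection $P_0$ without using $y$, and a matrix $\widehat T\in\R^{n\times2p}$ that uses $y$ only through $P_0y$, with the following properties.
\begin{enumerate}
\item[(a)] For every $X$, $\beta$ and covariance $V\in\cV$, conditionally on $P_0y$,
\[
\widehat T^\top y\sim\normal(\widehat T^\top X\beta,\ \sigma_*^2I_{2p}),
\]
where the scalar $\sigma_*^2$ depends on $V$ and $\widehat T$. Hence the filter of Section~\ref{sec:white}, applied to $(\widehat T^\top X,\widehat T^\top y)$, satisfies \eqref{eq:guarantee}.
\item[(b)] Consider a sequence of sampled designs with $p/n\to0$ and with $\vartheta$ and $\psi$ bounded. If $V\in\cV$ is positive definite with condition number at most $\kappa$, then with probability tending to one,
\[
\sigma_*^{-2}X^\top\widehat T\widehat T^\top X\succeq(1-\epsilon)X^\top V^{-1}X.
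\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cV_\kappa$ be the set of positive definite matrices in $\cV$ with $\tau=1$ and condition number at most $\kappa$. Their eigenvalues lie in $[1/\kappa,\kappa]$. Put $\zeta=\epsilon/(8\kappa)$. By a volume bound, $\cV_\kappa$ contains a $\zeta$-net $V_1,\dots,V_N$ in operator norm with $N\le(1+2\kappa/\zeta)^L$.

Let $\cU_h=V_h^{-1}\cV V_h^{-1}$. By \eqref{eq:theta}, each $K\in\cU_h$ satisfies $\norm K^2\le\kappa^4\vartheta\,\tau(K^2)$, so the parameter $\vartheta$ of $\cU_h$ is at most $L\kappa^4\vartheta$. Apply Lemma~\ref{lem:whiten} to $\cU_h$, with $Q=X\Sigma^{-1/2}$ and $X^\circ=V_h^{-1}X$, and multiply its output on the left by $V_h^{-1}$. This gives $T_{(h)}$ and $\gamma_h$ with
\begin{equation}\label{eq:Th}
T_{(h)}^\top KT_{(h)}=\tau(V_h^{-1}KV_h^{-1})I\ \ (K\in\cV),\qquad
T_{(h)}^\top X=\sqrt{\gamma_h}\binom{(Q^\top V_h^{-1}Q)\Sigma^{1/2}}{0}.
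\end{equation}
Let $P_0$ project onto the orthogonal complement of $\spn(X)+\sum_h\cV T_{(h)}$, and define
\[
\widehat V=\sum_l\frac{y^\top P_0K_lP_0y}n\,K_l.
\]
Let $\widehat h$ be the first index minimizing $\norm{\widehat V-\tau(\widehat V)V_h}$, and set $\widehat T=T_{(\widehat h)}$.

For every $V\in\cV$ and every $h$ we have $P_0VT_{(h)}=0$, so $P_0y$ is independent of $T_{(h)}^\top y$. Together with \eqref{eq:Th}, this gives the conditional law in (a). The bounds \eqref{eq:guarantee} hold conditionally on $P_0y$, and therefore unconditionally.

For (b), note that $P_0y=P_0z$ and that $\widehat h$ is invariant to the scale of $z$. We may thus assume $V\in\cV_\kappa$. The quantities $L$, $N$ and $\norm{K_l}$ are bounded, and $I-P_0$ has rank at most $(2NL+1)p=o(n)$. Given $P_0$, the $l$th coefficient of $\widehat V$ therefore has mean $\tau(P_0K_lP_0V)=\tau(K_lV)+O(p/n)$ and variance $O(1/n)$. Since $V=\sum_l\tau(K_lV)K_l$, we get $\norm{\widehat V-V}\to0$ in probability. Hence $\norm{V_{\widehat h}-V}\le2\zeta$ with probability tending to one.

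By (F4) and the representation $Q=Z(Z^\top Z)^{-1/2}O$, we have $\norm{Q^\top AQ-\tau(A)I}\to0$ in probability for any deterministic symmetric $A$ of bounded norm. Applying this to a basis of $\cU_h$ gives $\gamma_h\to1$. Applying it to $V^{-1}$ gives
\[
\Sigma^{-1/2}X^\top V^{-1}X\Sigma^{-1/2}=\tau(V^{-1})I+o_{\PP}(1).
\]
By \eqref{eq:Th}, the information matrix of $T_{(h)}^\top y$, normalized in the same way, is
\[
\frac{\gamma_h(Q^\top V_h^{-1}Q)^2}{\tau(V_h^{-1}VV_h^{-1})}=\frac{\tau(V_h^{-1})^2}{\tau(V_h^{-1}VV_h^{-1})}\,I+o_{\PP}(1),
\]
simultaneously for the boundedly many $h$. If $\norm{V_h-V}\le2\zeta$, then $(1-\epsilon/4)V_h\preceq V\preceq(1+\epsilon/4)V_h$. The last scalar is then at least
\[
\frac{\tau(V_h^{-1})}{1+\epsilon/4}\ge\frac{1-\epsilon/4}{1+\epsilon/4}\,\tau(V^{-1})\ge(1-\epsilon/2)\,\tau(V^{-1}).
\]
Since $\tau(V^{-1})\ge1$, the $o_{\PP}(1)$ terms are negligible, and (b) follows.
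\end{proof}

\section{Discussion}

We have shown that the finite-sample guarantee of the group knockoff filter extends from white noise to any unknown covariance in a known linear space, for one response or many. The unavoidable cost is a fraction of order $Lp/n$ of the gap for typical designs, and a factor of order $L$ for the worst designs when the space is incoherent.

Some questions remain. For incoherent spaces, our result for every design needs $n\gtrsim L^2p$, and we do not know whether $n\gtrsim Lp$ suffices, as it does for typical designs. The lower bounds concern knockoff pairs, and do not apply to all procedures that control the FDR. We have assumed Gaussian noise throughout. We have also not optimized the constants or run numerical experiments, so the performance of the constructions at moderate $n/p$ remains to be studied.

\end{document}
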